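\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Global convergence without a {\L}ojasiewicz inequality]{Local conditions for global convergence\\ in nonlinear least squares\\ without a {\L}ojasiewicz inequality}
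\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a local criterion under which the gradient flow of a least-squares functional on a Hilbert space converges to a global minimiser, as do gradient descent and proximal point sequences with small step-size. It requires a small initial loss and three tame estimates near the starting point. It needs neither a Kurdyka--{\L}ojasiewicz inequality nor a tangential cone condition, and it allows the problem to be exponentially ill-posed.

The main application is the Landweber iteration for the inverse potential problem in dimension $d\ge2$. We prove that it recovers every sufficiently smooth star-shaped body from every sufficiently smooth and sufficiently close initial guess, at a logarithmic rate, also from noisy data with early stopping. The criterion further yields a proof of the Nash--Moser inverse function theorem in Hilbert scales by gradient descent in one fixed norm of high order. If the derivative has only a tame right inverse, we show that the gradient flow can diverge, although it converges for Nash's embedding equation near a free map of the torus.
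\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $F$ be a smooth map between Hilbert spaces. To solve $F(x)=0$ from an initial guess $x_0$, one may set $f=\frac12|F|^2$ and follow the \emph{gradient flow}
\begin{equation}\label{eq:flow}
\tfrac{d}{dt}y_t=-\nabla f(y_t),\qquad y_0=x_0 .
\end{equation}
Its two basic discretisations with step-size $\tau>0$ are \emph{gradient descent}
\begin{equation}\label{eq:gd}
x_{i+1}=x_i-\tau\nabla f(x_i)
\end{equation}
and the \emph{proximal point method}
\begin{equation}\label{eq:prox}
x_{i+1}\in\argmin_x\Big\{f(x)+\frac1{2\tau}|x-x_i|^2\Big\}.
\end{equation}
As $f$ need not be convex, one looks for conditions near $x_0$ that force these processes to converge to a zero of $F$.

\subsection*{{\L}ojasiewicz conditions around the starting point}
Such conditions were found by Oymak and Soltanolkotabi \cite{OS} and by Chatterjee \cite{Cha}. Dello Schiavo, Maas and Pedrotti \cite{DMP} extended them to non-negative lower semicontinuous functionals on complete metric spaces. For smooth $f$, their Condition~$(A)$ reads
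\begin{equation}\tag{$A$}
\theta(f(x_0))\le r,\qquad \theta'(f)\,|\nabla f|\ge1\quad\text{on }B_r(x_0)\cap\{0<f\le f(x_0)\},
\end{equation}
where $\theta$ is increasing and $\theta(0)=0$. It implies that \eqref{eq:flow} stays in the closed ball and converges to a zero of $f$. The existence of that zero is a conclusion, so $(A)$ acts as an inverse function theorem.

In infinite dimension, the Kurdyka--{\L}ojasiewicz (K\L) inequality in $(A)$ is very restrictive. Take $f(x)=\frac12\sum_n\lambda_nx_n^2$ on $\ell^2$ with $0<\lambda_n\to0$. A K\L\ inequality near the origin, integrated along the $n$-th axis, would give $\theta(\lambda_n\varrho^2/2)\ge\varrho$ for a fixed $\varrho>0$ and all large $n$, which is impossible. Thus $(A)$ is not suited to equations whose linearisation has an unbounded inverse.

\subsection*{The Nash--Moser method}
If that inverse loses finitely many derivatives, zeros of $F$ are provided by the Nash--Moser theorem \cite{Nash,Moser,Ham}. The classical proofs invert the linearisation at each step and apply a sequence of smoothing operators. The processes \eqref{eq:flow}--\eqref{eq:prox} do neither.

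\subsection*{The tangential cone condition}
In the theory of inverse problems, \eqref{eq:gd} is called the \emph{Landweber iteration}. Hanke, Neubauer and Scherzer \cite{HNS} proved that it converges if a solution exists near $x_0$ and, locally,
\begin{equation}\label{eq:tcc}
|F(y)-F(x)-DF(x)(y-x)|\le\gamma\,|F(y)-F(x)|\qquad\text{with }\gamma<\tfrac12 .
\end{equation}
See \cite{DES,dHQS,Kin} for related conditions. A standard exponentially ill-posed test case is the \emph{inverse potential problem}: find the shape of a homogeneous body from its exterior gravitational field. Hettlich and Rundell \cite{HR} applied the Landweber iteration to it in 1996, and Hohage \cite{Hoh} studied Newton-type methods under an abstract restriction on the nonlinearity. Here \eqref{eq:tcc} fails in every Sobolev norm (Remark~\ref{r:fail}), and we know of no earlier convergence proof for the iteration.

\subsection{Main results}
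We introduce a condition around the starting point that covers both kinds of problem.

Let $X,Z$ be real Hilbert spaces, with norms $|\cdot|$. Let $\Lambda\ge1$ be self-adjoint on $X$. The spaces $X_j=\operatorname{dom}\Lambda^j$ with norms $\|x\|_j=|\Lambda^jx|$ form a \emph{Hilbert scale}. All smoothness indices in this paper are integers.

Let $\cC\subset X$ be convex and $K\ge1$. We consider $F\colon\cC\to Z$ with a derivative $J\colon\cC\to L(X,Z)$, in the sense that $F(y)-F(x)=\int_0^1J(x+t(y-x))(y-x)\,dt$, and we assume
\begin{equation}\label{eq:C11}
|F(x)|\le K,\qquad\|J(x)\|\le K,\qquad\|J(x)-J(y)\|\le K|x-y|\qquad(x,y\in\cC).
\end{equation}
Put $\nabla f=J^*F$ and $G=JJ^*$. The minimum in \eqref{eq:prox} is taken over $\cC$. A \emph{descent trajectory with step-size $\tau$} is a solution of \eqref{eq:flow} if $\tau=0$. If $\tau>0$, it is a solution of \eqref{eq:gd} or of \eqref{eq:prox}, written as $y_{i\tau}=x_i$, and time ranges over the multiples of $\tau$.

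\begin{definition}[Resolution function]
A \emph{resolution function} is a non-decreasing $N\colon(0,\infty)\to[1,\infty)$ with $N=1$ on $(0,1]$, $N(2T)\le2N(T)$, and $\sum_{k\ge0}N(2^k)^{-2}<\infty$. We set $N(\infty)=\infty$.
\end{definition}

One should think of $N(T)$ as the highest frequency that the flow resolves by time $T$. For $T\ge1$ it will be a small power of $T$ in Nash--Moser problems, and $1+\log T$ in the potential problem. The corresponding norm on $Z$ is
\[
|\xi|_{x,T}=\big(|J(x)^*\xi|^2+T^{-1}|\xi|^2\big)^{1/2}.
\]

\begin{definition}[Condition $(B)$]
Let $c\ge1$, $p\ge20c$, $s=p+20c$ and $r\in(0,1]$. Suppose that $\|x_0\|_s\le K$ and that $\cB=\{x\in X_s:\|x-x_0\|_p\le r\}$ is contained in $\cC$. Condition $(B)$ holds if, for all $x,y\in\cB$, $\xi\in Z$ and $T\ge1$, and with $N=N(T)$,
\begin{align}
\|J(x)^*\xi\|_j&\le KN^c\,(N^j+\|x\|_j)\,|\xi|_{x,T}&&\text{for }0\le j\le s,\tag{B1}\\
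|(J(x)-J(y))^*\xi|&\le KN^c\,\|x-y\|_c\,|\xi|_{x,T}&&\text{if }KN^c\|x-y\|_c\le1,\tag{B2}\\
\sqrt T\,|(1+TG(x))^{-1}F(x)|&\le KN^{c-s}\,(1+\|x\|_s)&&\text{if }N(T)\le N(1/f(x))^{3/2}.\tag{B3}
\end{align}
\end{definition}

Here (B1) is an inequality of Bernstein type, and (B2) limits the nonlinearity. The estimate (B3) is of Jackson type: it bounds the residual left by one proximal step of size $T$ for the \emph{linearised} problem. Each estimate is allowed to lose a factor $N^c$.

\begin{theorem}[Convergence under Condition $(B)$]\label{t:main}
Assume \eqref{eq:C11} and Condition $(B)$. There are $\eps,\bar\tau,C>0$, depending only on $K,r,c,p$ and the function $N$, with the following property. If $f(x_0)\le\eps$ and $0\le\tau\le\bar\tau$, then each descent trajectory from $x_0$ is uniquely defined for all times, and:
\begin{enumerate}[$(i)$]
\item \emph{(confinement)} it stays in $\cB$ and has length at most $r/2$ in $X_p$;
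\item \emph{(convergence)} it converges in $X_p$ to a point $y_\infty$, and $F(y_\infty)=0$;
\item \emph{(convergence rates)} for $t\ge1$ and $0\le j\le p$,
\[
f(y_t)\le Ct^{-1}N(t)^{-2p},\qquad\|y_t-y_\infty\|_j\le CN(t)^{j-p}.
\]
\end{enumerate}
In $(ii)$, $F$ is extended by continuity if $\cC$ is not closed.
\end{theorem}

\subsubsection*{The inverse potential problem}
Let $B\subset\R^d$ be the unit ball and $S=\partial B$. A function $q\colon S\to(0,1)$ describes the body $\Omega_q=\{t\omega:\omega\in S,\ 0\le t<q(\omega)\}$. As in \cite{HR}, the measurement is $\Phi(q)=\partial_\nu u|_S$, where $\Delta u=\mathbf 1_{\Omega_q}$ in $B$ and $u=0$ on $S$. Given data $g\in L^2(S)$, we take
\[
X=H^a(S),\qquad\cC=\{q\in X:\beta\le q\le1-\beta\},\qquad f(q)=\tfrac12\|\Phi(q)-g\|_{L^2(S)}^2 .
\]

\begin{theorem}[Convergence of the Landweber iteration]\label{t:pot}
For $d\ge2$ and $a\ge0$ there is $\ell_0$ such that, for all $\ell>\ell_0$, $M\ge1$ and $\beta\in(0,\frac14)$, there are $\eps,\bar\tau,C>0$ with the following property. Let $q_0,q_\star\colon S\to[2\beta,1-2\beta]$ have $H^\ell$-norm at most $M$, and suppose that
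\[
\|q_0-q_\star\|_{L^2}\le\eps,\qquad\|g-\Phi(q_\star)\|_{L^2}\le\eta\le\eps .
\]
Then each descent trajectory $(q_t)$ from $q_0$ with step-size $\tau\in[0,\bar\tau]$ is defined for $t\le1/\eta$, and
\[
\|q_t-q_\star\|_{H^a}\le C\,(1+\log t)^{-(\ell-\ell_0)}\qquad\text{for }1\le t\le1/\eta .
\]
In particular, $q_t\to q_\star$ for exact data $(\eta=0)$.
\end{theorem}

The body need not be analytic, convex, or close to a ball.

\subsubsection*{Tame maps}
Let $(E_j)$ and $(Y_j)$ be Hilbert scales, let $m\ge1$, and let $U$ be an open ball about $0$ in $E_m$. We consider $P\colon U\to Y_0$ with $P(0)=0$ and the following hypotheses of Nash--Moser type.
\begin{enumerate}[(T1)]
\item For each $j\ge0$, the map $P\colon U\cap E_{j+m}\to Y_j$ is $C^2$, its first two derivatives are bounded on bounded sets, and $\|P(u)\|_{Y_j}\le C_j(1+\|u\|_{E_{j+m}})$.
\item For $j\ge m$, $u\in U\cap E_{j+m}$ and $h\in Y_{j+m}$, the equation $DP(u)v=h$ has a solution with $\|v\|_{E_j}\le C_j(\|h\|_{Y_{j+m}}+\|u\|_{E_{j+m}}\|h\|_{Y_m})$.
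\item $\|v\|_{E_0}\le C_0\|DP(u)v\|_{Y_0}$ for $u\in U$ and $v\in E_m$.
\end{enumerate}
Thus (T2) provides a tame right inverse of $DP$, and (T3) makes it a two-sided inverse. We take $X=E_a$, a small closed ball $\cC$ about $0$ in $E_a$, and $f(u)=\frac12\|P(u)-g\|_{Y_0}^2$.

\begin{theorem}[Nash--Moser by gradient descent]\label{t:NM}
Assume \emph{(T1)--(T3)}, and let $a\ge121m$ and $M\ge1$. There are $\eps,\bar\tau>0$ such that, if $\|g\|_{Y_{2a}}\le M$ and $\|g\|_{Y_0}\le\eps$, then each descent trajectory from $0$ with step-size $\tau\in[0,\bar\tau]$ has finite length in $E_a$ and converges to a solution of $P(u)=g$.
\end{theorem}

The Nash--Moser theorem produces solutions from a right inverse alone \cite{Ham}. The gradient flow need not converge to any of them.

\begin{theorem}[A right inverse is not enough]\label{t:counter}
There is a map $P$ satisfying \emph{(T1)} and \emph{(T2)} with $m=2$ on every ball $U$, and having the following property. For every $a\ge2$ there is $g\in\bigcap_jY_j$ such that, for every $\eps>0$, the gradient flow of $\frac12\|P(u)-\eps g\|_{Y_0}^2$ on $E_a$ starting at $0$ satisfies $\|u_t\|_{E_0}\to\infty$.
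\end{theorem}

Condition $(B)$ nevertheless holds for Nash's original underdetermined problem. A map $u_0\colon\T^d\to\R^n$ is \emph{free} if the vectors $\partial_iu_0$ and $\partial_i\partial_ju_0$ $(i\le j)$ are linearly independent at each point.

\begin{theorem}[Isometric immersions]\label{t:Nash}
Let $u_0$ be smooth and free. The conclusion of Theorem~\ref{t:NM} holds, with $m=d+3$ and the Sobolev scales on $\T^d$, for
\[
P(u)_{ij}=\partial_i(u_0+u)\cdot\partial_j(u_0+u)-\partial_iu_0\cdot\partial_ju_0 .
\]
\end{theorem}

The works closest to Theorem~\ref{t:main} are those of Gentile and Welper \cite{GW} on shallow networks, and of Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} on Wasserstein gradient flows with Riesz-type kernels. Both interpolate between the loss and a higher norm, which they propagate by energy estimates, and both concern operators $G$ of finite order. For other variational approaches to such equations, see Neuberger's Sobolev gradients \cite{Neu} and Ekeland's inverse function theorem \cite{Eke}.

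We borrow from Moser \cite{Moser} the balance between a decaying low norm, a growing high norm and quadratic errors. The estimate (B3) is a relative of the source conditions in \cite{HNS,Hoh}. The main point of our proof is that the trajectory performs Moser's iteration by itself: while the resolution grows from $N^{2/3}$ to $N$, it acts like one smoothed Newton step. Unlike \cite{DMP}, we treat only least-squares functionals on Hilbert spaces, and we do not optimise constants or exponents.

\subsection*{Plan of the work}
After the preliminaries in \S\ref{s:pre}, we prove Theorem~\ref{t:main} in \S\ref{s:conv}, Theorem~\ref{t:pot} in \S\ref{s:pot}, and Theorems~\ref{t:NM} and~\ref{t:Nash} in \S\ref{s:tame}. In \S\ref{s:com} we compare Condition $(B)$ with earlier conditions and prove Theorem~\ref{t:counter}. The appendix contains two estimates for harmonic functions.

\section{Descent schemes for least squares}\label{s:pre}

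We write $|\zeta|^*_{x,T}=\sup\{\ip\zeta\xi:|\xi|_{x,T}\le1\}$ for the dual norm.

\begin{lemma}[The dual norm]\label{l:dual}
Let $x\in\cC$, $T\ge1$, $J=J(x)$ and $G=G(x)$. For $v\in X$ and $\zeta\in Z$,
\begin{gather*}
|Jv|^*_{x,T}\le|v|,\qquad(2K)^{-1}|\zeta|\le|\zeta|^*_{x,T}\le\sqrt T\,|\zeta|,\\
|TJ^*(1+TG)^{-1}\zeta|\le|\zeta|^*_{x,T},\qquad\sqrt T\,|(1+TG)^{-1}\zeta|\le|\zeta|^*_{x,T}.
\end{gather*}
\end{lemma}

\begin{proof}
The first line is dual to $\max\{|J^*\xi|,T^{-1/2}|\xi|\}\le|\xi|_{x,T}\le2K|\xi|$. Since $|\xi|_{x,T}^2=\ip{(G+T^{-1})\xi}\xi$, we have $|\zeta|^*_{x,T}=|\xi|_{x,T}$ for $\xi=T(1+TG)^{-1}\zeta$. This gives the second line.
\end{proof}

Until the end of \S\ref{s:conv} we assume \eqref{eq:C11}, (B1) and (B2), and constants depend only on $K,r,c,p$ and the function $N$.

\begin{lemma}[One step]\label{l:step}
There is $\bar\tau\in(0,(16K^2)^{-1}]$ with the following property. Let $0<\tau\le\bar\tau$, and let $x_i\in\cB$ satisfy $\|x_i-x_0\|_p\le r/2$. Then each of \eqref{eq:gd} and \eqref{eq:prox} defines a unique point $x_{i+1}$. It lies in $\cB$, and
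\begin{equation}\label{eq:step}
x_{i+1}=x_i-\tau\nabla f(\bar x_i),\qquad f(x_{i+1})\le f(x_i)-\tfrac\tau2|\nabla f(\bar x_i)|^2,
\end{equation}
where $\bar x_i=x_i$ for \eqref{eq:gd} and $\bar x_i=x_{i+1}$ for \eqref{eq:prox}.
\end{lemma}

\begin{proof}
By \eqref{eq:C11}, $\nabla f$ is $2K^2$-Lipschitz on $\cC$. By (B1) with $T=1$, we have $\|\nabla f(x)\|_j\le C(1+\|x\|_j)$ on $\cB$ for $j=p$ and $j=s$. So for small $\bar\tau$ the map $x\mapsto x_i-\tau\nabla f(x)$ is a contraction of the set
\[
\{x\in\cB:\|x\|_s\le2\|x_i\|_s+1\}
\]
into itself. This set contains $x_i$ and is closed in $X$. The image of $x_i$ is the step \eqref{eq:gd}. At the fixed point, the gradient of the functional in \eqref{eq:prox} vanishes. As that functional is strongly convex on $\cC$, the fixed point is its unique minimiser. In both cases
\[
f(x_{i+1})\le f(x_i)+\ip{\nabla f(\bar x_i)}{x_{i+1}-x_i}+K^2|x_{i+1}-x_i|^2,
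\]
which gives \eqref{eq:step}.
\end{proof}

\section{Convergence of descent trajectories}\label{s:conv}

To allow for noisy data we prove a version of Theorem~\ref{t:main} with a time horizon.

\begin{proposition}\label{p:horizon}
Let $T_*\in[1,\infty]$, and assume \emph{(B3)} only for $T\le T_*$. There are $\eps,C>0$, independent of $T_*$, such that the following holds if $f(x_0)\le\eps$ and $0\le\tau\le\bar\tau$. Up to time $T_*$, each descent trajectory is uniquely defined, stays in $\cB$, and has length at most $r/2$ in $X_p$. Moreover,
\[
f(y_t)\le Ct^{-1}N(t)^{-2p},\qquad\|y_{t'}-y_t\|_j\le CN(t)^{j-p}
\]
for all finite $1\le t\le t'\le T_*$ and all $0\le j\le p$.
\end{proposition}

We first treat the two discrete schemes together. Fix $\tau\in(0,\bar\tau]$ and a multiple $T_0\in[1,2)$ of $\tau$. Put $T_k=2^kT_0$ and $N_k=N(T_k)$. Let $i_0=0$ and $i_k=T_k/\tau$ for $k\ge1$, and let $I_k=\{i:i_k\le i<i_{k+1}\}$. Define
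\[
\delta_k=\big(T_kf(x_{i_k})\big)^{1/2},\qquad\sigma=p+c+2,\qquad\bar F_i=F(\bar x_i),\qquad a_i=|\bar F_i|_{\bar x_i,T_k}\quad(i\in I_k).
\]
For a small constant $\kappa\in(0,1]$ we shall prove by induction:
\begin{equation}\tag{$H_n$}
x_0,\dots,x_{i_n}\text{ are defined and lie in }\cB,\qquad\delta_k\le\kappa N_k^{-\sigma}\quad\text{for }k\le n .
\end{equation}

\begin{lemma}[Confinement and length bound]\label{l:length}
If $\kappa$ is small enough and $(H_n)$ holds, then $x_0,\dots,x_{i_{n+1}}$ are defined and lie in $\cB$. Their length in $X_p$ is at most $r/2$. For $0\le\ell\le n$ and $0\le j\le p$,
\begin{gather}
\sum_{k=\ell}^n\sum_{i\in I_k}\big(\|x_{i+1}-x_i\|_j+\tau N_k^{c+j}a_i\big)\le C\kappa N_\ell^{j-p},\label{eq:length}\\
\max_{i\le i_{\ell+1}}\|x_i\|_s\le CN_\ell^{s-p}.\label{eq:high}
\end{gather}
\end{lemma}

\begin{proof}
For the moment, restrict all sums to the steps made within $\cB$. By \eqref{eq:step} and $\tau\,\#I_k\le2T_k$,
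\begin{equation}\label{eq:block}
\sum_{i\in I_k}\tau a_i^2=\sum_{i\in I_k}\tau\Big(|\nabla f(\bar x_i)|^2+\frac{2f(\bar x_i)}{T_k}\Big)\le6f(x_{i_k}).
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_{I_k}\tau a_i\le4\delta_k$, and hence $\sum_{I_k}\tau N_k^{c+j}a_i\le4\kappa N_k^{j-p-2}$ for every $j$. By (B1),
\begin{equation}\label{eq:incr}
\|x_{i+1}-x_i\|_j\le K\tau N_k^c\,(N_k^j+\|\bar x_i\|_j)\,a_i .
\end{equation}
For $j\le p$ we have $\|\bar x_i\|_j\le K+1$, so \eqref{eq:length} follows from $\sum_kN_k^{-2}\le C$. Taking $\ell=0$, $j=p$ and $\kappa$ small, the length in $X_p$ is at most $r/2$. Lemma~\ref{l:step} therefore always provides the next iterate in $\cB$, up to the index $i_{n+1}$.

Let $R$ be the maximum in \eqref{eq:high}. Summing \eqref{eq:incr} with $j=s$ gives $R\le K+C\kappa N_\ell^{s-p}+C\kappa R$. For small $\kappa$ this yields \eqref{eq:high}.
\end{proof}

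We fix such a $\kappa$. The next lemma is the central step.

\begin{lemma}[Energy bound]\label{l:energy}
There is a constant $n_0$ such that $(H_{n-1})$ implies $(H_n)$ whenever $n\ge n_0$ and $T_n\le T_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:length} it suffices to bound $\delta_n$. Write $T=T_n$, and let $\ell$ be the first index with $N_\ell\ge N_n^{2/3}$. For large $n_0$ we have $1\le\ell\le n-1$ and $N_\ell\le2N_n^{2/3}$. We linearise at $x=x_{i_\ell}$, writing
\[
J=J(x),\qquad G=G(x),\qquad[\,\cdot\,]=|\cdot|_{x,T},\qquad[\,\cdot\,]_*=|\cdot|^*_{x,T}.
\]
Below, $i_\ell\le i\le i_n$. By \eqref{eq:length}, $\|x_i-x\|_c\le\rho:=CN_\ell^{c-p}$. For large $n_0$ we have $KN_n^c\rho\le1$. So (B2) applies between $x$ and any point of the segment $[x,x_i]$, in either order and at all times up to $T$.

\emph{Step 1: reduction to a linear recursion.} Integrating (B2) along the segment gives
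\[
[F(x_i)-F(x)-J(x_i-x)]_*\le KN_n^c\rho^2 .
\]
Put $h_i=\tau\sum_{i_\ell\le l<i}\bar F_l$. For $l\in I_k$ we apply (B2) with base point $\bar x_l$ and time $T_k$. With \eqref{eq:length} this gives
\[
|x_i-x+J^*h_i|\le\sum_{k=\ell}^{n-1}\sum_{l\in I_k}K\tau N_k^c\rho\,a_l\le C\rho N_\ell^{-p}.
\]
Let $z=(1+TG)^{-1}F(x)$, so that $F(x)=z+TGz$. Since $f(x)\le1/T_\ell$, we have $N(1/f(x))^{3/2}\ge N_n$. Hence (B3) and \eqref{eq:high} yield
\[
\sqrt T\,|z|\le CN_n^{c-s}N_\ell^{s-p}.
\]
Set $w_i=Tz-h_i$. The last three displays and Lemma~\ref{l:dual} show that
\begin{equation}\label{eq:lin}
w_{i+1}=w_i-\tau\bar F_i,\qquad[F(x_i)-Gw_i]_*\le e,\qquad|w_{i_\ell}|\le\sqrt T\,e,
\end{equation}
with $e=C\big(N_n^{c-s}N_\ell^{s-p}+N_n^cN_\ell^{2c-2p}\big)$. As $N_\ell$ is comparable to $N_n^{2/3}$, the two terms are comparable to the powers $-p-\frac{17}3c$ and $\frac73c-\frac43p$ of $N_n$. Both exponents are at most $-p-c-3$, because $c\ge1$ and $p\ge20c$. Thus
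\begin{equation}\label{eq:e}
e\le CN_n^{-\sigma-1}.
\end{equation}

\emph{Step 2: an estimate in the dual norm.} Let $\bar w_i=w_i$ for \eqref{eq:gd} and $\bar w_i=w_{i+1}$ for \eqref{eq:prox}. In both cases
\[
|w_{i+1}|^2\le|w_i|^2-2\tau\ip{\bar F_i}{\bar w_i}+\tau^2|\bar F_i|^2 .
\]
By \eqref{eq:lin},
\[
\ip{\bar F_i}{\bar w_i}\ge[\bar w_i]^2-T^{-1}|\bar w_i|^2-e[\bar w_i],\qquad[\bar F_i]_*\le[\bar w_i]+e .
\]
The second bound, Lemma~\ref{l:dual} and $16K^2\tau\le1$ give $\tau|\bar F_i|^2\le\frac12([\bar w_i]^2+e^2)$. Using also $2e[\bar w_i]\le\frac12[\bar w_i]^2+2e^2$, we arrive at
\[
|w_{i+1}|^2+\tau[\bar w_i]^2\le|w_i|^2+\frac{2\tau}T|\bar w_i|^2+3\tau e^2 .
\]
There are at most $T/\tau$ steps, and $2\tau/T\le\frac18$. The discrete Gronwall lemma yields $|w_i|^2\le CTe^2$. Summation then gives $\sum_i\tau[\bar w_i]^2\le CTe^2$, and therefore
\begin{equation}\label{eq:dualest}
\sum_{i\in I_{n-1}}\tau[\bar F_i]_*^2\le CTe^2 .
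\end{equation}

\emph{Step 3: conclusion.} For $i\in I_{n-1}$, (B2) gives $[\bar F_i]\le2|\bar F_i|_{\bar x_i,T}\le2a_i$. The values of $f$ decrease along the sequence, and $\tau\,\#I_{n-1}=T/2$. So \eqref{eq:dualest} and \eqref{eq:block} imply
\[
\delta_n^2\le\sum_{i\in I_{n-1}}\tau|\bar F_i|^2\le\sum_{i\in I_{n-1}}\tau[\bar F_i]_*[\bar F_i]\le Ce\,\delta_{n-1}.
\]
By \eqref{eq:e} and $N_n\le2N_{n-1}$, the right-hand side is at most $C\kappa N_n^{-2\sigma-1}$. This is at most $\kappa^2N_n^{-2\sigma}$ if $n_0$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:horizon} and Theorem~\ref{t:main}]
Let $\tau>0$. We have $\delta_n^2\le2^{n+1}f(x_0)$ whenever $\delta_n$ is defined. So, for small $\eps$, Lemma~\ref{l:length} gives $(H_n)$ successively for all $n\le n_0$. Lemma~\ref{l:energy} then gives $(H_n)$ as long as $T_n\le T_*$. The assertions follow from $(H_n)$, Lemma~\ref{l:length} and the monotonicity of $f(x_i)$.

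No constant depends on $\tau$. Since $\nabla f$ is bounded and Lipschitz on $\cC$, the affine interpolants of \eqref{eq:gd} converge in $X$, locally uniformly in time, as $\tau\to0$. The norms $\|\cdot\|_j$ and the associated lengths are lower semicontinuous under this convergence. Hence the limit satisfies the same bounds, and it stays in $\cB$ by \eqref{eq:high}. It solves \eqref{eq:flow}, and it is unique by Gronwall's lemma.

Theorem~\ref{t:main} is the case $T_*=\infty$, in which finite length implies convergence in $X_p$.
\end{proof}

\section{Convergence for the inverse potential problem}\label{s:pot}

Let $\Lambda=(1-\Delta_S)^{1/2}$ and $\|v\|_{H^j}=\|\Lambda^jv\|_{L^2}$. Thus $|v|=\|v\|_{H^a}$ and $\|v\|_j=\|v\|_{H^{a+j}}$. We take $Z=L^2(S)$, $F=\Phi-g$, and
\[
N(T)=1+\log T\quad(T\ge1),\qquad c=(d+1)(a+d+1),\qquad\ell_0=a+84c,\qquad s=\ell-a .
\]
Then $p=s-20c\ge64c$, and $c\ge a+3d+3$. In this section constants depend only on $d,a,\ell,M,\beta$, and $\eta\le1$. For small $r$, the set $\cB$ around $q_0$ lies in $\cC$ and is bounded in $C^2(S)$.

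For $\xi\in L^2(S)$ let $h_\xi$ be its harmonic extension to $B$, and put
\[
H_\xi(x)=|x|^{d-1}h_\xi(x),\qquad(\mathsf T_q\xi)(\omega)=H_\xi(q(\omega)\omega).
\]
Green's formula gives $\ip{\Phi(q)}\xi=\int_{\Omega_q}h_\xi$. Hence
\begin{equation}\label{eq:Phi}
\ip{\Phi(q)}\xi=\int_S\int_0^{q(\omega)}H_\xi(t\omega)\,dt\,d\omega,\qquad
\ip{J(q)v}\xi=\int_Sv\,\mathsf T_q\xi,\qquad J(q)^*=\Lambda^{-2a}\mathsf T_q .
\end{equation}
On $\{|x|\le1-\beta\}$, both $H_\xi$ and $\nabla H_\xi$ are bounded by $C|\xi|$. This gives \eqref{eq:C11}. Lemma~\ref{l:bern} in the appendix provides $c_1>0$ such that, for $q\in\cB$ and $0\le l\le s$,
\begin{equation}\label{eq:bern}
|\nabla^lH_\xi(x)|\le CN^{l+c-1}|\xi|_{q,T}\qquad\text{if }|x|\ge\beta\text{ and }\dist(x,\Omega_q)\le c_1/N .
\end{equation}

\begin{lemma}\label{l:potB12}
The estimates \emph{(B1)} and \emph{(B2)} hold.
\end{lemma}

\begin{proof}
Let $\Psi(\omega)=q(\omega)\omega$. In a chart, a derivative of $H_\xi\circ\Psi$ of order between $1$ and $j$ is a sum of terms
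\[
(\nabla^lH_\xi\circ\Psi)\,\partial^{\alpha_1}\Psi\cdots\partial^{\alpha_l}\Psi,\qquad|\alpha_i|\ge1,\quad\textstyle\sum_i|\alpha_i|\le j .
\]
As $\nabla\Psi$ is bounded, the Gagliardo--Nirenberg inequalities bound the $L^2$-norm of $\prod_i\partial^{\alpha_i}\Psi$ by $C\|q\|_{H^{j-l+1}}$. By interpolation, $N^{l-1}\|q\|_{H^{j-l+1}}\le N^j\|q\|_{L^2}+\|q\|_{H^j}$. With \eqref{eq:bern} we obtain (B1):
\[
\|J(q)^*\xi\|_j\le\|\mathsf T_q\xi\|_{H^j}\le CN^c(N^j+\|q\|_j)|\xi|_{q,T}.
\]
If $KN^c\|q-\tilde q\|_c\le1$ with $K$ large, then $\|q-\tilde q\|_\infty\le c_1/N$. Then \eqref{eq:bern} with $l=1$ gives $\|\mathsf T_q\xi-\mathsf T_{\tilde q}\xi\|_{L^2}\le CN^c\|q-\tilde q\|_{L^2}|\xi|_{q,T}$, which implies (B2).
\end{proof}

To prepare for (B3), fix $q\in\cB$ and $T\ge1$, and write
\[
J=J(q),\qquad v=q-q_\star,\qquad D=\Phi(q)-\Phi(q_\star),\qquad w=(1+TJ^*J)^{-1}v .
\]
By \eqref{eq:Phi}, $\ip{D-Jv}\xi=\int_S\int_{q_\star}^q\big(H_\xi(t\omega)-H_\xi(q\omega)\big)\,dt\,d\omega$. So \eqref{eq:bern} gives
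\begin{equation}\label{eq:rem}
|D-Jv|^*_{q,T}\le CN^c|v|^2\qquad\text{if }\|v\|_\infty\le c_1/N .
\end{equation}
Since $\|v\|_p\le C$, Sobolev embedding and interpolation give
\begin{equation}\label{eq:sup}
\|v\|_\infty\le C\|v\|_d\le C|v|^{1/2}.
\end{equation}
Next, $Q^2:=|w|^2+T|Jw|^2$ equals $\int_S(\Lambda^{2a}v)\,w$. We apply Lemma~\ref{l:jack} with index $j-a$ to $\varphi=\Lambda^{2a}v$, which is bounded in $L^\infty$. After dividing by $Q$,
\begin{equation}\label{eq:Q}
Q\le CN^{c-j}(1+\|q\|_j)\qquad\text{for }j=p\text{ and }j=s .
\end{equation}

Logarithmic stability estimates for this problem are classical \cite{Isa}. We need one whose exponent grows with the smoothness.

\begin{lemma}[Stability]\label{l:stab}
There is $\eps_1>0$, independent of $r$, such that $|v|\le\eps_1$ implies $|v|\le CN(1/|D|)^{c-p}$.
\end{lemma}

\begin{proof}
We may assume that $v\ne0$ and $|D|<1$. Let $1\le T\le1/|D|$. We have $v=w+TJ^*(1+TG)^{-1}Jv$, so Lemma~\ref{l:dual} gives
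\[
|v|\le Q+\sqrt T\,|D|+|D-Jv|^*_{q,T}.
\]
By \eqref{eq:Q} and $\sqrt T|D|\le T^{-1/2}$, the first two terms are at most $CN^{c-p}$. By \eqref{eq:rem} and \eqref{eq:sup}, there is a constant $c_2>0$ such that the last term is at most $|v|/2$ whenever $N^c|v|\le c_2$. Hence
\begin{equation}\label{eq:alt}
N(T)^c|v|\le c_2\quad\Longrightarrow\quad|v|\le CN(T)^{c-p}.
\end{equation}
If $N(T)^c|v|=c_2$ for some such $T$, then \eqref{eq:alt} gives $|v|\le C(|v|/c_2)^{(p-c)/c}$. This is impossible for small $\eps_1$. The function $N$ is continuous, and $N(1)^c|v|<c_2$. So $N(T)^c|v|<c_2$ on the whole range of $T$. In particular $D\ne0$, and \eqref{eq:alt} with $T=1/|D|$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pot}]
Fix a small $r\le\eps_1/2$. For small $\eps$, interpolation gives $|q_0-q_\star|\le\eps_1/2$, so Lemma~\ref{l:stab} applies to every $q\in\cB$. We have $|D|\le\sqrt{2f(q)}+\eta$, and $N$ is logarithmic. Therefore
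\begin{equation}\label{eq:stab}
|q-q_\star|\le C\min\{N(1/f(q)),N(1/\eta)\}^{c-p}\qquad(q\in\cB).
\end{equation}

We verify (B3) for $T\le T_*=1/\eta$. It is trivial for bounded $T$, so let $T$ be large, with $N=N(T)\le N(1/f(q))^{3/2}$. By \eqref{eq:stab}, $|v|\le CN^{2(c-p)/3}$. Hence \eqref{eq:rem} applies, by \eqref{eq:sup}. We have $(1+TG)^{-1}Jv=Jw$ and $|F(q)-D|\le\eta$. So Lemma~\ref{l:dual} and \eqref{eq:Q} give
\begin{align*}
\sqrt T\,|(1+TG)^{-1}F(q)|&\le Q+|D-Jv|^*_{q,T}+\sqrt T\,\eta\\
&\le CN^{c-s}(1+\|q\|_s)+CN^{c-4(p-c)/3}+T^{-1/2}.
\end{align*}
Since $p\ge64c$, we have $4(p-c)/3\ge s$. Also $T^{-1/2}\le CN^{c-s}$. This proves (B3).

Finally, $f(q_0)\le C\eps^2$, because $\Phi$ is Lipschitz on $\cC$ for the $L^2$-norm. For small $\eps$, Proposition~\ref{p:horizon} gives $q_t\in\cB$ and $f(q_t)\le C/t$ for $1\le t\le1/\eta$. Then \eqref{eq:stab} gives $|q_t-q_\star|\le CN(t)^{c-p}$, and $p-c\ge\ell-\ell_0$.
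\end{proof}

\section{Convergence for tame maps}\label{s:tame}

Here $X_j=E_{a+j}$, $Z=Y_0$, $F=P-g$ and $x_0=0$. We take
\[
N(T)=T^{1/(2a)}\quad(T\ge1),\qquad c=3m,\qquad s=a-m,\qquad p=a-61m\ge20c .
\]
The bounds \eqref{eq:C11} follow from (T1). Both theorems follow from Theorem~\ref{t:main} once Condition $(B)$ is verified uniformly for $\|g\|_{Y_{2a}}\le M$.

\begin{lemma}\label{l:tame}
The hypotheses \emph{(T1)} and \emph{(T2)} imply \emph{(B1)} and \emph{(B2)}.
\end{lemma}

\begin{proof}
Since $J(u)\colon E_m\to Y_0$ is bounded, $\|J(u)^*\xi\|_{E_{2a-m}}\le C|\xi|\le CN^a|\xi|_{u,T}$. We interpolate with $|J(u)^*\xi|\le|\xi|_{u,T}$. For $0\le j\le a-m$ this gives
\begin{equation}\label{eq:tameB1}
\|J(u)^*\xi\|_{E_{a+j}}\le CN^{aj/(a-m)}|\xi|_{u,T}\le CN^{j+m}|\xi|_{u,T},
\end{equation}
which proves (B1).

Let $|v|\le1$ and $h=(J(u)-J(\tilde u))v$. By (T1), $\|h\|_{Y_{a-m}}\le C|u-\tilde u|$. By (T2), $h=DP(u)w$ with $\|w\|_{E_{a-2m}}\le C|u-\tilde u|$. As $E_a$ is dense in $E_{a-2m}\subset E_m$, we obtain from \eqref{eq:tameB1}
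\[
|\ip\xi h|\le\|J(u)^*\xi\|_{E_{a+2m}}\|w\|_{E_{a-2m}}\le CN^{3m}|u-\tilde u|\,|\xi|_{u,T}.
\]
Taking the supremum over $v$ proves (B2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:NM}]
It remains to prove (B3). Let $u\in\cB$, $J=J(u)$ and $j=s-2m$. By (T1) and (T2), $F(u)=Jv$ with $\|v\|_{E_{a+j}}\le C(1+\|u\|_s)$. Put $w=(1+TJ^*J)^{-1}v$. Then
\[
Q^2:=|w|^2+T|Jw|^2=\ip vw_{E_a}\le\|v\|_{E_{a+j}}\|w\|_{E_{a-j}}.
\]
By (T3), $\|w\|_{E_0}\le CN^{-a}Q$. Interpolation with $|w|\le Q$ gives $\|w\|_{E_{a-j}}\le CN^{-j}Q$. Hence
\[
\sqrt T\,|(1+TG)^{-1}F(u)|=\sqrt T\,|Jw|\le Q\le CN^{2m-s}(1+\|u\|_s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Nash}]
Write $\hat u=u_0+u$, which is uniformly free for $u$ in a small ball $U\subset H^m$. The Sobolev product estimates give (T1). Nash's right inverse \cite{Nash} gives (T2): it is the pointwise shortest solution $v$ of $v\cdot\partial_i\hat u=0$ and $-2v\cdot\partial_i\partial_j\hat u=h_{ij}$. By Lemma~\ref{l:tame} it remains to prove (B3).

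We have $J(u)^*=\Lambda^{-2a}L$, where $\Lambda=(1-\Delta)^{1/2}$ and
\[
L\psi=-2(\dv\psi)^j\,\partial_j\hat u-2\psi^{ij}\,\partial_i\partial_j\hat u .
\]
Let $V$ be the Hilbert space of symmetric tensors $\psi\in H^{-a}$ with $\dv\psi\in H^{-a}$. Functions in $H^a$ are multipliers of $H^{-a}$. By freeness, $(\dv\psi,\psi)$ is recovered from $L\psi$ by a matrix with entries in $H^a$. So $\|L\psi\|_{H^{-a}}$ is equivalent to $\|\psi\|_V$, uniformly for $u$ in a small ball of $H^{a+2}$. The Lax--Milgram lemma gives a unique $\psi\in V$ with
\begin{equation}\label{eq:LM}
\ip{L\psi}{L\chi}_{H^{-a}}=\ip{F(u)}\chi\qquad\text{for all }\chi\in V .
\end{equation}

We obtain regularity from translation invariance, as in \cite{EM}. Regard $\psi$ as a function of the pair $(\hat u,F(u))\in H^{a+2}\times H^a$. The form in \eqref{eq:LM} is quadratic in $\hat u$ and uniformly coercive. Hence this function is smooth, with derivatives bounded uniformly for $u\in\cB$, and it commutes with translations. Differentiate $k=s-2$ times along translations. The chain rule and interpolation give
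\[
\|\psi\|_{H^{k-a}}\le C\big(1+\|\hat u\|_{H^{a+2+k}}+\|F(u)\|_{H^{a+k}}\big)\le C(1+\|u\|_s).
\]
Split $\psi=\psi'+\psi''$ into its spectral parts with $\Lambda\le N$ and $\Lambda>N$. By \eqref{eq:LM}, $F(u)=G\psi'+Jv$ with $v=\Lambda^{-2a}L\psi''$, and $|v|\le C\|\psi''\|_{H^{1-a}}$. Therefore
\[
\sqrt T\,|(1+TG)^{-1}F(u)|\le N^{-a}\|\psi'\|_{L^2}+|v|\le CN^{1-k}\|\psi\|_{H^{k-a}}\le CN^{3-s}(1+\|u\|_s).\qedhere
\]
\end{proof}

\section{Comments on the assumption}\label{s:com}

\begin{remark}[Comparison with \cite{OS}]
If $G\ge\lambda>0$ on a ball around $x_0$, then Condition $(B)$ holds with $\Lambda=1$ and $N(T)=T^{1/(2s)}$. So the well-posed case is included, though without the explicit thresholds and exponential rates of \cite{OS,Cha,DMP}.
\end{remark}

\begin{remark}[Comparison with \cite{HNS,dHQS}]
Under (T1) and (T3), the Taylor remainder of $P$ is at most $C\|v\|_{E_m}^2\le C\|v\|_{E_{2m}}\|DP(u)v\|_{Y_0}$. So \eqref{eq:tcc} holds on a small ball of $E_a$. If a solution is first taken from the classical Nash--Moser theorem, the convergence of \eqref{eq:gd} in Theorem~\ref{t:NM} thus also follows from \cite{HNS}. What Theorem~\ref{t:NM} adds is chiefly that the iteration itself proves existence.
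\end{remark}

\begin{remark}[Failure of the cone condition]\label{r:fail}
No such shortcut is available for Theorem~\ref{t:pot}. Let $q$ be smooth, and let $v_n=n^{-k}\mathsf Y_n$, where $\mathsf Y_n$ is an $L^2$-normalised spherical harmonic of degree $n$. Choose $k$ so large that $v_n\to0$ in $H^a$ and uniformly. The operator $J(q)$ has a smooth kernel, so $|J(q)v_n|$ decays faster than any power of $n$. On the other hand,
\[
\ip{\Phi(q+v_n)-\Phi(q)-J(q)v_n}1=\int_S\Big(\frac{(q+v_n)^d-q^d}d-q^{d-1}v_n\Big)\ge C^{-1}n^{-2k}.
\]
Hence \eqref{eq:tcc} fails in every $H^a$-neighbourhood of $q$, for every $\gamma<1$.
\end{remark}

We now prove Theorem~\ref{t:counter}. In view of Lemma~\ref{l:tame}, it shows that (B3) cannot be dropped from Theorem~\ref{t:main}. The mechanism is that the solution of least norm can be irregular although smooth solutions exist. This phenomenon is known from the $\bar\partial$-equation on worm domains \cite{Bar}.

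\begin{proof}[Proof of Theorem~\ref{t:counter}]
Let $Y_j$ be the space of sequences $(v_n)_{n\ge0}$ with $\sum_n4^{jn}v_n^2<\infty$, and let $E_j=\R\times Y_j\times Y_j$. First fix $a\ge2$, and let $\gamma_n=(n+1)^{-2/3}$. For $\omega=(v,w)$ define
\[
(A\omega)_n=v_n-2^{-a}\frac{\gamma_n}{\gamma_{n-1}}v_{n-1}+2^{-n-4}w_n,\qquad P(\lambda,\omega)_n=e^{-\lambda\sqrt n}(A\omega)_n,
\]
where the middle term is omitted for $n=0$. Then (T1) holds with $m=2$. So does (T2), with the right inverse $h\mapsto(0,0,(2^{n+4}e^{\lambda\sqrt n}h_n)_n)$. The constants do not depend on $a$.

Let $g=(1,0,0,\dots)$, $\rho=A\omega-\eps g$ and $\phi_n=e^{-2\lambda\sqrt n}\rho_n$, so that $2f=\sum_n\phi_n\rho_n$. The gradient flow in $E_a$ reads
\[
\lambda'=\sum_n\sqrt n\,\phi_n\rho_n\ge0,\qquad\omega'=-A^*\phi .
\]
It exists for all times, since $f\ge0$ and $\nabla f$ is Lipschitz on bounded sets. Suppose, for a contradiction, that $\lambda\le L<\infty$ for all times.

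\emph{Step 1: convergence of $\omega$.} We have $\rho'=-AA^*\phi$, and the bounded matrix $AA^*$ has non-positive off-diagonal entries. Hence the inequalities $\rho_n\le0$ are preserved in time. For any fixed $\omega^\circ$,
\begin{equation}\label{eq:fejer}
\tfrac{d}{dt}\tfrac12|\omega-\omega^\circ|^2=-2f+\ip\phi{A\omega^\circ-\eps g}.
\end{equation}
Take first $\omega^\circ=((\eps2^{-an}\gamma_n)_n,0)$, for which $A\omega^\circ=\eps g$ and $|\omega^\circ|\le2\eps$. This gives
\[
\int_0^\infty f\,dt\le\eps^2,\qquad f(t)\le\eps^2/t,\qquad\|w(t)\|_{Y_a}\le2\eps .
\]
Take next $\omega^\circ=\omega(t')$. The last term in \eqref{eq:fejer} is then non-negative, so
\begin{equation}\label{eq:cauchy}
|\omega(t)-\omega(t')|^2\le4\int_t^{t'}f\qquad(t\le t').
\end{equation}
Thus $\omega$ converges to some $\omega^\infty$. Since $f\to0$ and $\lambda\le L$, we have $A\omega^\infty=\eps g$. Solving this recursion,
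\[
\frac{2^{an}v_n^\infty}{\gamma_n}=\eps-\sum_{i\le n}\frac{2^{-i-4}}{\gamma_i}\,2^{ai}w_i^\infty\ge\eps-2\eps\sum_{i\ge0}2^{-i-4}(i+1)=\frac\eps2 .
\]

\emph{Step 2: the loss decays slowly.} We have $|\phi_n|\le\sqrt{2f}\le\eps$, and so $|2^{an}v_n'|\le2\eps\,2^{-an}$. For large $k$ and all $n\ge k$ this gives $|2^{an}v_n(2^k)|\le\eps\gamma_n/4$. By \eqref{eq:cauchy},
\begin{equation}\label{eq:slow}
\int_{2^k}^\infty\sum_n\phi_n\rho_n\,dt\ge\frac{\eps^2}{32}\sum_{n\ge k}\gamma_n^2\ge\frac{\eps^2}{32}\,k^{-1/3}.
\end{equation}

\emph{Step 3: the loss is carried by high modes.} We have $2^{an}w_n'=-2^{-(a+1)n-4}\phi_n$ and $\int_{2^k}^\infty\|w'\|_{Y_a}^2\,dt\le f(2^k)\le\eps^22^{-k}$. So the modes $n\le k/(4a+4)$ contribute at most $256\,\eps^2e^{2L\sqrt k}2^{-k/2}$ to the left-hand side of \eqref{eq:slow}. For large $k$, the equation for $\lambda$ therefore gives
\[
L\ge\Big(\frac k{4a+4}\Big)^{1/2}\frac{\eps^2}{64}\,k^{-1/3}.
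\]
The right-hand side is unbounded in $k$. This contradiction shows that $\lambda\to\infty$.

To obtain one map for all $a$, take the Hilbert direct sum of the operators $A$ over $a\ge2$, with a common variable $\lambda$. If $g$ lies in the $a$-th summand, the other components of $\omega$ remain zero.
\end{proof}

\appendix
\section{Two estimates for harmonic functions}

We use the notation of \S\ref{s:pot}. Let $\beta\le q\le1-\beta$, $\Omega=\Omega_q$, $T\ge1$ and $N=1+\log T$. Constants depend only on $d$, $a$, $\beta$, the order of differentiation, and a bound for $\|q\|_{C^2}$. The domain $\Omega$ satisfies the interior and exterior ball conditions with a uniform radius $r_0\le\beta/4$.

For a harmonic function, let $\mu(t)$ be its quadratic mean over the sphere of radius $t$ about a given centre. Expansion in spherical harmonics gives $\mu(t)^2=\sum_kb_kt^{2k}$ with $b_k\ge0$. So $\mu$ is non-decreasing, and $\log\mu$ is convex in $\log t$. This is the \emph{three-spheres inequality}.

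\begin{lemma}[Bernstein inequality]\label{l:bern}
If $\dist(x,\Omega)\le r_0/(4N)$, then $|\nabla^lh_\xi(x)|\le CN^{l+c-1}|\xi|_{q,T}$ for all $l\ge0$.
\end{lemma}

\begin{proof}
Let $h=h_\xi$ and $b=\sup_\Omega|h|+T^{-1/2}|\xi|$. Each point of $\overline\Omega$ lies in a closed ball of radius $r_0$ contained in $\overline\Omega$. On the concentric ball of radius $2r_0$ we have $|h|\le C|\xi|\le C\sqrt T\,b$. Hence
\[
\mu(2^{1/N}r_0)\le b\,(C\sqrt T)^{1/N}\le Cb .
\]
Since $2^{1/N}-1\ge1/(2N)$, interior estimates for harmonic functions give
\begin{equation}\label{eq:b}
|\nabla^lh(x)|\le CN^{l+d}\,b\qquad\text{if }\dist(x,\Omega)\le r_0/(4N).
\end{equation}

It remains to bound $b$. Let $\varphi=\mathsf T_q\xi$, so that $\|\varphi\|_{H^{-a}}=|J(q)^*\xi|$. Testing against a bump function of mass one and radius $\varrho\le1$ shows that
\[
\|\varphi\|_\infty\le\varrho\|\nabla\varphi\|_\infty+C\varrho^{-a-d}\|\varphi\|_{H^{-a}}.
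\]
By the maximum principle, $\sup_\Omega|h|\le C\|\varphi\|_\infty$. With \eqref{eq:b} we get $b\le C\varrho N^{1+d}b+C\varrho^{-a-d}|\xi|_{q,T}$. Let $\varrho$ be a small multiple of $N^{-1-d}$. Then $b\le CN^{(d+1)(a+d)}|\xi|_{q,T}$, and $d+(d+1)(a+d)=c-1$.
\end{proof}

The next proof uses the duality between Runge approximation and propagation of smallness, cf.~\cite{RS}, together with an almost harmonic extension in the manner of Dyn'kin \cite{Dyn}.

\begin{lemma}[Jackson inequality, dual form]\label{l:jack}
Let $j\ge3d+3$, $q,\varphi\in H^j(S)$ and $w\in H^a(S)$. Then
\[
\Big|\int_S\varphi w\Big|\le CN^{3d+3-j}\big(\|\varphi\|_{H^j}+\|q\|_{H^j}\|\varphi\|_\infty\big)\big(\|w\|_{L^2}+\sqrt T\,|J(q)w|\big).
\]
\end{lemma}

\begin{proof}
Denote the two brackets on the right by $R$ and $b$, in this order. Let $\Gamma$ be the fundamental solution of $\Delta$, and put
\[
W(x)=\int_S\Gamma(x-q(\omega)\omega)\,q(\omega)^{d-1}w(\omega)\,d\omega,\qquad\varrho(x)=\dist(x,\Omega).
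\]
The function $W$ is harmonic outside $\overline\Omega$, where $|W|\le C\varrho^{-d}b$ for $|x|\le4$.

\emph{Step 1.} We claim that, for a constant $\alpha>0$,
\begin{equation}\label{eq:small}
|W(x)|\le C\varrho^{-2d}e^{-\alpha\varrho N}b\qquad\text{for }x\notin\overline\Omega,\ |x|\le2 .
\end{equation}
For $2\le|x|\le4$, \eqref{eq:Phi} gives $W(x)=\ip{J(q)w}{\Gamma(x-\cdot)|_S}$, so $|W(x)|\le CT^{-1/2}b$. As $\Omega$ is star-shaped, $\varrho$ is non-decreasing along rays from the origin. We apply the three-spheres inequality a bounded number of times, to balls of radius at most $r_0/4$ centred on such a ray. This gives $|W|\le CT^{-\alpha_0}b$ on $\{\varrho\ge r_0/2,\ |x|\le3\}$ for some $\alpha_0>0$, which proves \eqref{eq:small} there.

If $\varrho=\varrho(x)<r_0/2$, then $x$ is at distance $r_0-\varrho$ from the centre of an exterior ball of radius $r_0$. About that centre,
\[
\mu(r_0/2)\le CT^{-\alpha_0}b,\qquad\mu(r_0-\varrho/4)\le C\varrho^{-d}b .
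\]
The three-spheres inequality gives $\mu(r_0-\varrho/2)\le C\varrho^{-d}T^{-\alpha\varrho}b$. The mean value property on $B_{\varrho/2}(x)$ now yields \eqref{eq:small}.

\emph{Step 2.} Let $k=j-d-1\ge2d+2$, so that $H^j(S)\subset C^{k+1}(S)$. Let $\psi$ be harmonic in $\Omega$ with $\psi(q\omega)=q^{1-d}\varphi$. We claim that
\begin{equation}\label{eq:schauder}
\|\psi\|_{C^k(\overline\Omega)}\le CR .
\end{equation}
Dilate $\Omega$ by the factor $\lambda=(1+\|q\|_{C^{k+1}})^{1/k}$. By interpolation, $\|q\|_{C^l}\le C\lambda^{l-1}$ for $1\le l\le k+1$. So the dilated boundary is uniformly $C^{k+1}$ at unit scale. The dilated boundary values have $C^{k+1}$-norm at most $C(\|\varphi\|_\infty+\lambda^{-k-1}\|\varphi\|_{C^{k+1}})$. By the maximum principle and the local Schauder estimates \cite[Ch.~6]{GT}, the same quantity bounds the $C^k$-norm of the dilated solution. Scaling back costs a factor $\lambda^k\le C\|q\|_{C^{k+1}}$, and \eqref{eq:schauder} follows.

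\emph{Step 3.} By Stein's extension theorem for Lipschitz domains \cite[Ch.~VI]{Ste}, $\psi$ has an extension $\tilde\psi$, supported in $\{|x|\le2\}$, with $\|\tilde\psi\|_{W^{k,\infty}}\le CR$. As $\Delta\tilde\psi=0$ on $\Omega$, Taylor's formula gives $|\Delta\tilde\psi|\le CR\varrho^{k-2}$. From $\tilde\psi=\Gamma*\Delta\tilde\psi$ and \eqref{eq:small} we conclude that
\[
\Big|\int_S\varphi w\Big|=\Big|\int_{\R^d}W\Delta\tilde\psi\Big|\le CRb\,\sup_{\varrho>0}\varrho^{k-2-2d}e^{-\alpha\varrho N}\le CRb\,N^{3d+3-j}.\qedhere
\]
\end{proof}

\end{document}
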